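\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{times}
\usepackage{hyperref}
\usepackage{xspace}

\newcommand{\nemsis}{\textbf{NEMSIS}\xspace}
\newcommand{\R}{{\mathbb R}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\Pf}{{\mathcal P}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\w}{{\mathbf w}}
\newcommand{\barw}{{\overline{\mathbf w}}}
\newcommand{\vz}{{\mathbf 0}}
\newcommand{\vg}{{\mathbf g}}
\newcommand{\vm}{{\mathbf m}}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\vq}{{\mathbf q}}
\newcommand{\vr}{{\mathbf r}}
\newcommand{\vs}{{\mathbf s}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\bl}{{\boldsymbol\ell}}
\newcommand{\valpha}{{\boldsymbol\alpha}}
\newcommand{\vbeta}{{\boldsymbol\beta}}
\newcommand{\vgamma}{{\boldsymbol\gamma}}
\newcommand{\vlambda}{{\boldsymbol\lambda}}
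\newcommand{\vmu}{{\boldsymbol\mu}}
\newcommand{\norm}[1]{\left\|{#1}\right\|}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{defn}[lem]{Definition}

\allowdisplaybreaks

\title{A Short Convergence Proof for\\Online Optimization of Nested Concave Performance Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Performance measures for class prevalence estimation are often built by composing concave functions of the true positive and true negative rates. Kar, Li, Narasimhan, Chawla and Sebastiani (KDD 2016) proposed the \nemsis algorithm for such measures and showed that its excess error after $T$ samples is $O(1/\sqrt T)$ with high probability. Their argument bounds the regret of three dual learners and combines the bounds through nested Fenchel conjugates.

We prove the same guarantee, for the same algorithm, with one telescoping sum in place of the whole dual analysis. The only result we quote is the Azuma--Hoeffding inequality, and all constants are explicit. Like the original proof, ours produces a lower-order term that depends on smoothness and is absorbed once $T$ is large. A separate example shows that no proof can avoid such a term.
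\end{abstract}

\section{Introduction}
\label{intro}

\noindent \emph{Quantification} \cite{Forman} asks how frequent each class is in a collection of unlabeled items. The quality of a quantifier is a nonlinear function of averages over the data. Thus a single data point does not give an unbiased estimate of its gradient, and the usual analysis of stochastic gradient ascent does not apply.

Kar et al.\ \cite{Kar16} addressed this for \emph{nested concave} measures, in which an outer concave function $\Psi$ is applied to two inner concave functions $\zeta=(\zeta_1,\zeta_2)$ of the average rewards. Their algorithm, \nemsis, keeps two running averages: $\vr$, which is fed to $\zeta$, and $\vq$, which is fed to $\Psi$. Their main result \cite[Theorem 3]{Kar16} is that it converges at the rate $1/\sqrt T$. The difficulty is that $\vq$ is not equal to $\zeta(\vr)$, so that the algorithm does not follow the gradient of $\Psi\circ\zeta$. The original proof deals with this by treating each of the three functions as a separate online learning problem over its Fenchel conjugate.

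In this paper we use instead the single potential
\[
\Phi(\vr,\vq)=\Psi(\vq)+\vmu\cdot(\zeta(\vr)-\vq).
\]
The update for $\vq$ cancels the contribution of the second term to first order, \emph{whatever the value of $\vmu$}. We may therefore choose $\vmu$ after the run has ended, and the right choice bounds the final potential by $\Psi(\zeta(\vr))$. This removes the nesting in a few lines. What is left is the textbook analysis of stochastic gradient ascent.

\section{Related Work}
\label{relatedwork}

\noindent\textbf{Primal-dual methods.} \nemsis builds on the method of Narasimhan et al.\ \cite{NKJ15} for measures with one concave layer. Sanyal et al.\ \cite{Sanyal} adapt both methods to deep networks, where the guarantees concern stabilization and not optimality. Zhang and Lan \cite{ZhangLan} obtain optimal rates for general convex nested problems with a different algorithm, analyzed through conjugates and Bregman distances. Our inequality \eqref{eq:major}, that composed linearizations bound the composed function, corresponds to their weak duality lemma. We know of no published proof of the \nemsis theorem other than the original.\\

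\noindent\textbf{Frank--Wolfe methods.} Expanding a smooth function along a running average and summing the errors is the classical analysis of the Frank--Wolfe method \cite{FW,Jaggi}. It has been applied to online problems with one nonlinear layer by Agrawal and Devanur \cite{AD14}, Berthet and Perchet \cite{BP17}, and, for functions of the confusion matrix, Kot{\l}owski et al.\ \cite{OMMA} (see also \cite{SOLO}). We borrow this step from that literature. Its connection with follow-the-leader updates on the conjugate is explained by Abernethy and Wang \cite{AW17}.\\

\noindent\textbf{Stochastic optimization.} Potentials that penalize the error in tracking an inner function are familiar in compositional optimization; see e.g.\ Ruszczy\'nski \cite{Rusz}, who penalizes its norm. Our contribution is to observe that for \nemsis a linear penalty, with a multiplier chosen in hindsight, reduces the nested analysis to a single Frank--Wolfe sum. The rest of our proof uses, as does \cite{Kar16}, the gradient ascent calculation of Zinkevich \cite{Zinkevich} and the online-to-batch argument of Cesa-Bianchi et al.\ \cite{CCG}. We write out both.

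\section{Problem Setting}
\label{formulation}

\noindent Samples $(\x_t,y_t)$ are drawn independently from a distribution $\D$ on $\X\times\{-1,+1\}$, where $\X\subset\R^d$, and $p$ is the probability of a positive label. Norms are Euclidean and inequalities between vectors are coordinatewise. The model space $\W$ is closed, convex and contains $\vz$. As in \cite[Appendix B]{Kar16}, we scale it to lie in the unit ball. A reward function $r$ defines
\[
r^+(\w;\x,y)=\frac{r(\w^\top\x,y)}{p}\,{\mathbf 1}(y=1),\qquad
r^-(\w;\x,y)=\frac{r(\w^\top\x,y)}{1-p}\,{\mathbf 1}(y=-1).
\]
As functions of $\w\in\W$, these are assumed to be concave and bounded in absolute value by $B_r$, with (super)gradients $\nabla_\w r^\pm$ of norm at most $L_r$.\footnote{This is how $B_r$ and $L_r$ are used in the proof in \cite{Kar16}. Bounds stated for $r$ itself must be divided by $\min\{p,1-p\}$, and the Lipschitz bound also multiplied by the radius of $\X$.} We write
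\[
\bl_t(\w)=\big(r^+(\w;\x_t,y_t),\,r^-(\w;\x_t,y_t)\big),\qquad R(\w)=(P(\w),N(\w))={\mathbb E}\,\bl_t(\w).
\]
One coordinate of $\bl_t$ always vanishes, so $\norm{\bl_t(\w)}\le B_r$ and $\norm{R(\w)}\le B_r$.

\subsection{Performance Measures}

\begin{defn}[Tangents and Smoothness]
The tangent of a differentiable concave function $f$ at $\vm$ is the affine function $\hat f(\vs)=f(\vm)+\nabla f(\vm)\cdot(\vs-\vm)$. We call $f$ $\kappa$-smooth if $0\le \hat f(\vs)-f(\vs)\le\frac\kappa2\norm{\vs-\vm}^2$ for all $\vs,\vm$.
\end{defn}

Let $\Psi,\zeta_1,\zeta_2:\R^2\to\R$ be concave, $\kappa$-smooth and non-decreasing in each argument, with Lipschitz constants $L_\Psi,L_{\zeta_1},L_{\zeta_2}$. Put $\zeta=(\zeta_1,\zeta_2)$ and $F=\Psi\circ\zeta$. Then $F$ is non-decreasing and $L$-Lipschitz, where $L=L_\Psi(L_{\zeta_1}+L_{\zeta_2})$. The \emph{nested concave performance measure} and its optimal value are
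\[
\Pf(\w)=F(R(\w)),\qquad \Pf^\ast=\max_{\w\in\W}\Pf(\w).
\]

\noindent\textbf{Monotonicity.} The proof in \cite{Kar16} assumes monotonicity of $\zeta_1,\zeta_2$ explicitly, and that of $\Psi$ implicitly, by using its dual variables as non-negative weights. Neither assumption can be omitted. Take $\W=[-1,1]$, $\X=\{1\}$ and $r(\hat y,y)=-\hat y^2$, so that $P(w)=-w^2$ and gradient steps never leave $w=0$. Linear links with a minus sign in either $\Psi$ or $\zeta_1$ give $\Pf(w)=w^2$, and the excess error stays at $1$. Measures with non-monotone inner functions, such as the Kullback--Leibler measure in \cite[Table 1]{Kar16}, lie outside the hypotheses of both proofs.

\section{Stochastic Optimization of Nested Concave Measures}
\label{sec:main}

\subsection{The \nemsis Algorithm}

\noindent Algorithm~\ref{algo:nemsis} restates \nemsis with its rounds numbered from $1$.\footnote{We average the models that are evaluated on samples, as do the theorem and proof in \cite{Kar16}. The pseudocode there averages what we call $\w_2,\dots,\w_{T+1}$. This moves $\barw$ by at most $1/T$ and $\Pf(\barw)$ by at most $LL_r/T$.} The concave conjugate $f^\ast(\vu)=\inf_{\vs}\{\vu\cdot\vs-f(\vs)\}$ is needed only to state it. Appendix~\ref{app:updates} rewrites the updates in terms of tangents.

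\begin{algorithm}[t]
\caption{\small \nemsis (Kar et al.\ \cite{Kar16})}
\label{algo:nemsis}
\begin{algorithmic}[1]
\STATE $\w_1\leftarrow\vz$ and $\valpha_1,\vbeta_1,\vgamma_1\leftarrow(0,0)$
\FOR{$t=1,\dots,T$}
\STATE Receive $(\x_t,y_t)$ and set $\vs_t\leftarrow\bl_t(\w_t)$
\STATE $\vlambda_t\leftarrow\gamma_{t,1}\valpha_t+\gamma_{t,2}\vbeta_t$ and $\vg_t\leftarrow\nabla_\w(\vlambda_t\cdot\bl_t)(\w_t)$
\STATE $\w_{t+1}\leftarrow\Pi_\W(\w_t+\eta_t\vg_t)$ \hfill\COMMENT{Euclidean projection}
\STATE $\vp_t\leftarrow\big(\valpha_t\cdot\vs_t-\zeta_1^\ast(\valpha_t),\ \vbeta_t\cdot\vs_t-\zeta_2^\ast(\vbeta_t)\big)$
\STATE $\vr_t\leftarrow\frac1t\sum_{\tau\le t}\vs_\tau$ and $\vq_t\leftarrow\frac1t\sum_{\tau\le t}\vp_\tau$
\STATE $\valpha_{t+1}\leftarrow\arg\min_{\valpha}\{\valpha\cdot\vr_t-\zeta_1^\ast(\valpha)\}$
\STATE $\vbeta_{t+1}\leftarrow\arg\min_{\vbeta}\{\vbeta\cdot\vr_t-\zeta_2^\ast(\vbeta)\}$
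\STATE $\vgamma_{t+1}\leftarrow\arg\min_{\vgamma}\{\vgamma\cdot\vq_t-\Psi^\ast(\vgamma)\}$
\ENDFOR
\STATE \textbf{return} $\barw=\frac1T\sum_{t=1}^T\w_t$
\end{algorithmic}
\end{algorithm}

In the first round, step 6 gives $\vp_1=(\sup\zeta_1,\sup\zeta_2)$, which may be infinite. We therefore allow $\vp_1$ to be any fixed finite vector with $\vp_1\ge\zeta(\vs)$ whenever $\norm{\vs}\le B_r$. The original value qualifies if it is finite, and $\zeta(B_r,B_r)$ always qualifies. This choice and the smoothness $\kappa$ affect only a lower-order term, through the constants
\[
M=\max\big\{3B_r(L_{\zeta_1}+L_{\zeta_2}),\ \norm{\vp_1-\zeta(\vz)}\big\},\qquad
K=2\kappa M^2+3\kappa L_\Psi B_r^2+2L_\Psi M.
\]

\subsection{Convergence Guarantee}

\noindent We can now state the main result. Its proof is in Appendices~\ref{app:updates} and~\ref{app:main}.

\begin{thm}
\label{thm:main}
In the setting of Section~\ref{formulation}, run Algorithm~\ref{algo:nemsis} with non-increasing step sizes satisfying $1/\theta\le LL_r\eta_t\sqrt t\le\theta$ for some $\theta\ge1$. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
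\begin{equation}
\label{eq:explicit}
\Pf^\ast-\Pf(\barw)\le \frac{L\big(3\theta L_r+7B_r\sqrt{\log(3/\delta)}\big)}{\sqrt T}+\frac{K(1+\log T)}{T}.
\end{equation}
In particular, if $\delta\le1/2$ and $T$ is large enough that $K(1+\log T)\le L(L_r+B_r)\sqrt T$, then with the same probability
\begin{equation}
\label{eq:original}
\Pf^\ast-\Pf(\barw)\le 16\,\theta\, L_\Psi(L_r+B_r)(L_{\zeta_1}+L_{\zeta_2})\cdot\frac{\log(1/\delta)}{\sqrt T}.
\end{equation}
\end{thm}

The proof in \cite{Kar16} takes the step sizes to be tuned to the Lipschitz constant $LL_r$, which makes $\theta$ a universal constant. Inequality \eqref{eq:original} is then the bound of \cite[Theorem 3]{Kar16}, and \eqref{eq:explicit} improves its dependence on $\delta$. The two side conditions are left implicit there. The first merely keeps $\log(1/\delta)$ away from zero. The second matches the last step of that proof, which discards a smoothness-dependent term of order $\log(T/\delta)/T$. The next result shows that \eqref{eq:original} is false without a condition of this kind. It is proved in Appendix~\ref{app:lower} and plays no part in the proof of Theorem~\ref{thm:main}.

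\begin{thm}
\label{thm:lower}
For every $\theta\ge1$ there is a $c>0$ such that, for infinitely many $T$, some instance with $L_\Psi=L_{\zeta_1}=L_{\zeta_2}=1$, $L_r=\sqrt5$, $B_r=3/2$ and $\kappa=T$ has the following property. For any step sizes allowed in Theorem~\ref{thm:main}, $\Pf^\ast-\Pf(\barw)\ge c\,T^{-1/6}$ with probability at least $3/4$.
\end{thm}

\textit{Related work of Kar et al.}: The proof in \cite{Kar16} starts from the duality between smoothness and strong concavity (their Theorem 2). It proves a logarithmic regret bound for follow-the-leader (their Lemma 8) and applies it three times, each time with a Lipschitz estimate for a loss involving a conjugate. It merges the three bounds through nested infima and biconjugation. To compare with the optimal model, it then applies Jensen's inequality to each conjugate at suitably weighted averages of the dual iterates. We need none of these steps. Lemma~\ref{lem:potential} replaces the three regret bounds and their merging, and the pointwise inequality \eqref{eq:major} replaces the averaging of dual iterates.

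\section{Conclusion}

\noindent The convergence of \nemsis follows from the standard analysis of stochastic gradient ascent and one additional telescoping sum. The nesting costs only a linear term in the potential, and no duality theorem is required. Smoothness is used once, to bound a Taylor remainder. It does not enter the leading constant, but it does govern how soon that constant takes effect.

\appendix

\section{Deriving the Tangent Form of \nemsis}
\label{app:updates}

Let $f$ be concave and differentiable. By the definition of $f^\ast$, we have $\vu\cdot\vm-f^\ast(\vu)\ge f(\vm)$. Equality holds exactly when $\vm$ minimizes the convex function $\vs\mapsto\vu\cdot\vs-f(\vs)$, that is, when $\vu=\nabla f(\vm)$. For this $\vu$, the map $\vs\mapsto\vu\cdot\vs-f^\ast(\vu)$ is the tangent of $f$ at $\vm$. Thus steps 8--10 compute gradients, as noted in \cite{Kar16}, and step 6 evaluates tangents.

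For $t\ge2$, let $\zeta^t$ be the coordinatewise tangent of $\zeta$ at $\vr_{t-1}$, and let $\Psi^t$ be the tangent of $\Psi$ at $\vq_{t-1}$. For $t=1$, use the constant maps $\zeta^1\equiv\vp_1$ and $\Psi^1\equiv\Psi(\vp_1)$. Then in every round
\[
\vp_t=\zeta^t(\vs_t),\qquad\text{and}\qquad H_t:=\Psi^t\circ\zeta^t\ \text{ is affine with gradient }\vlambda_t.
\]
Since $\Psi,\zeta_1,\zeta_2$ are non-decreasing and Lipschitz, $\vlambda_t\ge\vz$ and $\norm{\vlambda_t}\le L$. Since tangents lie above concave functions and $\Psi$ is non-decreasing,
\begin{equation}
\label{eq:major}
H_t(\vs)\ge\Psi(\zeta^t(\vs))\ge F(\vs)\qquad\text{whenever }\norm{\vs}\le B_r,
\end{equation}
where the case $t=1$ holds by the choice of $\vp_1$.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

All sums run over $t=1,\dots,T$. The following deterministic lemma takes care of the nesting.

\begin{lem}
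\label{lem:potential}
For every sequence of samples, $\sum_t H_t(\vs_t)\le T F(\vr_T)+K(1+\log T)$.
\end{lem}

\begin{proof}
Fix the run, let $\vmu=\nabla\Psi(\zeta(\vr_T))\ge\vz$, and define
\[
\Phi(\vr,\vq)=\Psi(\vq)+\vmu\cdot(\zeta(\vr)-\vq),\qquad
\Phi^t(\vr,\vq)=\Psi^t(\vq)+\vmu\cdot(\zeta^t(\vr)-\vq).
\]
Write $\vm_t=(\vr_t,\vq_t)$ and $\vm_0=\vz$, so that $t\,\vm_t=(t-1)\vm_{t-1}+(\vs_t,\vp_t)$. The function $\Phi^t$ is affine. It agrees with $\Phi$ at $\vm_{t-1}$ if $t\ge2$, and it equals $H_t(\vs_t)$ at $(\vs_t,\vp_t)$ because $\vp_t=\zeta^t(\vs_t)$. Hence
\[
H_t(\vs_t)=t\,\Phi^t(\vm_t)-(t-1)\,\Phi(\vm_{t-1}).
\]
Summing over $t$ gives the identity
\[
\sum_t H_t(\vs_t)=T\,\Phi(\vm_T)+\sum_t t\rho_t,\qquad\text{where }\rho_t=\Phi^t(\vm_t)-\Phi(\vm_t).
\]
Concavity gives $\Psi(\vq_T)\le\Psi(\zeta(\vr_T))+\vmu\cdot(\vq_T-\zeta(\vr_T))$, which says that $\Phi(\vm_T)\le F(\vr_T)$.

It remains to check that $\rho_t\le K/t^2$. First, $\rho_1=\vmu\cdot(\vp_1-\zeta(\vs_1))\le2L_\Psi M\le K$. For $t\ge2$ we have
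\[
|p_{t,i}-\zeta_i(\vz)|\le L_{\zeta_i}\big(\norm{\vr_{t-1}}+\norm{\vs_t-\vr_{t-1}}\big)\le3B_rL_{\zeta_i},
\]
so all the $\vp_t$, and hence all the $\vq_t$, lie within $M$ of $\zeta(\vz)$. Thus $\norm{\vq_t-\vq_{t-1}}\le2M/t$, and likewise $\norm{\vr_t-\vr_{t-1}}\le2B_r/t$. Smoothness and $\mu_1+\mu_2\le\sqrt2L_\Psi$ now give
\[
\rho_t\le\frac\kappa2\Big(\frac{2M}t\Big)^2+\sqrt2L_\Psi\cdot\frac\kappa2\Big(\frac{2B_r}t\Big)^2\le\frac K{t^2}.\qedhere
\]
\end{proof}

We now prove the theorem. Fix a maximizer $\w^\ast$ of $\Pf$ over $\W$.\\

\noindent\textbf{Gradient ascent.} Since $\vlambda_t\ge\vz$, the function $H_t(\bl_t(\cdot))$ is concave. It has the supergradient $\vg_t$ at $\w_t$, and $\norm{\vg_t}\le LL_r$. Let $d_t=\norm{\w_t-\w^\ast}^2\le4$. Projection onto $\W$ does not increase the distance to $\w^\ast$, so $d_{t+1}\le d_t-2\eta_t\vg_t\cdot(\w^\ast-\w_t)+\eta_t^2(LL_r)^2$. As $1/\eta_t$ is non-decreasing, summation by parts gives
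\begin{equation}
\label{eq:ogd}
\sum_t\big(H_t(\bl_t(\w^\ast))-H_t(\vs_t)\big)
\le\sum_t\Big(\frac{d_t-d_{t+1}}{2\eta_t}+\frac{\eta_t(LL_r)^2}2\Big)
\le\frac2{\eta_T}+\theta LL_r\sqrt T\le3\theta LL_r\sqrt T.
\end{equation}

\noindent\textbf{Concentration.} The Azuma--Hoeffding inequality \cite{Azuma} states that martingale differences with $|X_t|\le b$ satisfy $\Pr[\frac1T\sum_tX_t>a]\le\exp(-Ta^2/(2b^2))$ for every $a>0$. Both $\w_t$ and $\vlambda_t$ are determined by the first $t-1$ samples. We can therefore apply the inequality to $\vlambda_t\cdot(R(\w^\ast)-\bl_t(\w^\ast))$ with $b=2LB_r$, and to each coordinate of $\vs_t-R(\w_t)$ with $b=2B_r$. Put $\epsilon=B_r\sqrt{8\log(3/\delta)/T}$. With probability at least $1-\delta$,
\begin{gather}
\frac1T\sum_tH_t(R(\w^\ast))\le\frac1T\sum_tH_t(\bl_t(\w^\ast))+L\epsilon,\label{eq:conc1}\\
\vr_T\le\frac1T\sum_tR(\w_t)+(\epsilon,\epsilon)\le R(\barw)+(\epsilon,\epsilon),\label{eq:conc2}
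\end{gather}
where the last step uses the concavity of $P$ and $N$.\\

\noindent\textbf{Combining the bounds.} On this event,
\begin{align*}
\Pf^\ast&\le\frac1T\sum_tH_t(R(\w^\ast))&&\text{by \eqref{eq:major}}\\
&\le\frac1T\sum_tH_t(\vs_t)+L\epsilon+\frac{3\theta LL_r}{\sqrt T}&&\text{by \eqref{eq:conc1} and \eqref{eq:ogd}}\\
&\le F(\vr_T)+L\epsilon+\frac{3\theta LL_r}{\sqrt T}+\frac{K(1+\log T)}T&&\text{by Lemma~\ref{lem:potential}.}
\end{align*}
Since $F$ is non-decreasing and $L$-Lipschitz, \eqref{eq:conc2} gives $F(\vr_T)\le\Pf(\barw)+\sqrt2L\epsilon$. As $(1+\sqrt2)\sqrt8<7$, this proves \eqref{eq:explicit}. For $\delta\le1/2$ we have $1\le\sqrt{\log(3/\delta)}\le2\log(1/\delta)$, and \eqref{eq:original} follows. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We take the measure to be a slightly smoothed version of $\min\{P,N\}$. Fluctuations in the label counts then make the algorithm favor one class for long stretches, and each stretch pushes the model away from the optimum.\\

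\noindent\textbf{The instance.} Let $T=3n^3$ for a large integer $n$, and let $\W=[0,\frac12]^2$, $p=\frac12$ and $r(\hat y,y)=(1+y\hat y)/2$. Positive points have $\x=(1,-2)$ and negative points have $\x=(2,-1)$. Thus
\[
r^+=(1+w_1-2w_2)\,{\mathbf 1}(y=1),\qquad r^-=(1+w_2-2w_1)\,{\mathbf 1}(y=-1).
\]
Let $h(z)=Tz^2/2$ for $|z|\le1/T$, and $h(z)=|z|-1/(2T)$ otherwise. Set
\[
\Psi(q_1,q_2)=q_1,\qquad\zeta_1(P,N)=\zeta_2(P,N)=\tfrac12\big(P+N-h(P-N)\big).
\]
These functions are concave, non-decreasing, $1$-Lipschitz and $T$-smooth. We have $\Pf(\vz)=\frac12$ and $\Pf(\w)\le\frac12-\frac14(w_1+w_2)$. So, with $a_t=w_{t,1}+w_{t,2}\ge0$,
\begin{equation}
\label{eq:gap}
\Pf^\ast-\Pf(\barw)\ge\frac1{4T}\sum_{t=1}^Ta_t.
\end{equation}
Let $S_t=\sum_{\tau\le t}(s_{\tau,1}-s_{\tau,2})$, and note that $|S_t-S_{t-1}-y_t|\le2a_t$. If $S_{t-1}\ge1$, then $r_{t-1,1}-r_{t-1,2}\ge1/T$ and so $\vlambda_t=(0,1)$. In such a round a positive label leaves the model unchanged, and a negative label gives $w_{t+1,2}=\min\{\frac12,w_{t,2}+\eta_t\}$.\\

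\noindent\textbf{One block.} Split the rounds into $n^2$ blocks of length $3n$. Consider the block $u+1,\dots,u+3n$ and condition on the first $u$ samples. Assume $S_u\ge0$; otherwise exchange the roles of the two labels and of the two coordinates. Let $Z_j=y_{u+1}+\dots+y_{u+j}$, and call the block \emph{active} if
\[
Z_n\ge4\sqrt n\qquad\text{and}\qquad\max_{n\le j\le3n}|Z_j-Z_n|\le2\sqrt n.
\]
These two events are independent. The probability of the first has a positive limit by the central limit theorem, and that of the second is at least $1/2$ by Kolmogorov's maximal inequality. So for large $n$ the block is active with conditional probability at least some absolute constant $c_0>0$.

Let $A$ be the sum of $a_t$ over an active block, and suppose that $A<\sqrt n/2$. Then $S_{u+j}\ge Z_j-2A\ge1$ for $n\le j\le3n$, so $\vlambda_t=(0,1)$ throughout the last two thirds of the block. The middle third has at least $(n-2\sqrt n)/2\ge n/4$ negative labels once $n\ge16$. Hence $w_{t,2}\ge\min\{\frac12,n\eta_T/4\}$ throughout the last third, and $A\ge\min\{n/2,n^2\eta_T/4\}$. Since $\eta_T\ge1/(\theta LL_r\sqrt{3n^3})$, every active block therefore satisfies $A\ge c_1\sqrt n$, for some $c_1\in(0,\frac12]$ that depends only on $\theta$.\\

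\noindent\textbf{All blocks.} Apply the Azuma--Hoeffding inequality to the indicators of activity, centered at their conditional means. For large $n$, at least $c_0n^2/2$ blocks are active with probability at least $3/4$. In that case \eqref{eq:gap} gives
\[
\Pf^\ast-\Pf(\barw)\ge\frac{c_0c_1n^{5/2}}{24n^3}\ge\frac{c_0c_1}{24}\,T^{-1/6},
\]
as claimed. \qed

\end{document}
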